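# Sharp Bounds for Computing a Short Rational Point of a Convex Set from a Separation Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $K\subseteq\mathbb R^n$ be a convex set, given by a strong separation oracle, that contains a rational point of encoding length at most $\phi$. Here each coordinate is written as its own fraction. Jain showed that a point of $K$ of length $P(n)\phi$ can be found in polynomial time, for some polynomial $P$, and asked whether $P(n)$ can be made 1, or at least constant. We prove unconditionally that it cannot, and that the best $P(n)$ is $\Theta(n)$.

Put $\rho_n=2\lfloor n/2\rfloor+1$. In every fixed dimension $n\ge2$, reaching length $(\rho_n-\epsilon)\phi$ takes $2^{\Omega(\phi)}$ queries, even for randomized algorithms. This threshold is exact: if computation between queries is free, $O(\phi)$ queries reach length $(\rho_n+\epsilon)\phi+O(1)$. In polynomial time, with the dimension part of the input, we reach length $2n\phi+O(n^2)$. If the coordinates are instead written over a common denominator, the loss is only $O(n)$ bits per entry.

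As side results, we show that finding the shortest rational point of an explicit segment in the plane is NP-hard. We also prove a Helly theorem for short rational points, in which the same factor $\rho_n$ is sharp.

## 1. Introduction

We determine how much longer than necessary the answer of an exact convex feasibility algorithm has to be. This answers the question with which Jain [12] ends his paper on Arrow-Debreu equilibria.

The ellipsoid method by itself gives approximate solutions. Grötschel, Lovász and Schrijver [10] made it exact for rational polyhedra by adding simultaneous diophantine approximation. Jain's program for market equilibria is not described by linear inequalities and need not have an interior, but it has a rational solution of small size. He showed that such a guarantee is enough for every convex set. If the set contains a point of encoding length $\phi$, then some point of it, of length at most $P(n)\phi$, can be found in polynomial time [12, Theorems 12 and 13]. He attributed the factor $P(n)$ to the exponential error of the diophantine approximation, and asked for an algorithm in which $P(n)$ is 1 or some other constant.

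There is reason to expect such an algorithm, at least in fixed dimension. There the diophantine approximation can be done exactly, and even integer points of convex sets can be found in polynomial time [10, 16].

We show that the factor has a different cause, which is present already in the plane. Let
$$\rho_n=2\lfloor n/2\rfloor+1 .$$
For $n\ge2$, an algorithm that makes $q$ queries cannot guarantee a point shorter than $\rho_n\phi-O(n^2\log(nq))$ (theorem 4). No complexity assumption is needed, and the hard sets are polytopes. Hence $P(n)\ge n$ for every polynomial time algorithm.

In fixed dimension the number of queries jumps exactly at $\rho_n$. It is exponential in $\phi$ for every smaller factor and linear in $\phi$ for every larger one (theorem 8). In polynomial time, and in all dimensions, length $2n\phi+O(n^2)$ can be reached (corollary 10). Lattice reduction is responsible only for the additive term. So Jain's question has a negative answer for his encoding. Up to an additive loss, it has a positive answer when all coordinates share one denominator.

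The planar case shows the idea of the lower bound. Consider the points $(\frac1{t+1},\frac1{t+2})$ for $N<t\le N+M$, with $M$ much smaller than $N$. Each takes about $2\log N$ bits, and all lie on the hyperbola $y_1-y_2-y_1y_2=0$. On their convex hull, the left side of this equation lies between $0$ and $M^2/N^4$. At a rational point off the hyperbola with denominators $b_1,b_2$, it is at least $1/(b_1b_2)$. So every rational point of the hull other than a vertex takes about $6\log N$ bits or more. Now shrink the hull slightly and put one vertex back. A query can test only two of the $M$ vertices, so an algorithm must settle for a point three times too long.

In higher dimension the hull is a cyclic polytope, and the equation of the hyperbola becomes a determinant of degree one in each coordinate. A cyclic polytope has the property that any $\lfloor n/2\rfloor$ vertices span a face. Radon's theorem says that no large point set does better, and this is the source of the matching upper bound.

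The obstacle is not confined to black boxes. Unless NP = RP, the factor $\rho_n$ cannot be improved in polynomial time even when the program of the oracle is available (theorem 11). For the factor 1 no oracle is needed at all: the problem is NP-complete for a segment in the plane (theorem 12).

One gap remains. The algorithm that matches $\rho_n$ is efficient in queries only, and its constants grow exponentially with $n$. In the plane we also attain $\rho_2=3$ in polynomial time, up to an additive constant. For $n\ge3$ we locate the best polynomial time factor only between $\rho_n$ and $2n$.

## 2. Related Work

The best previous upper bound we know is Jain's, in which the polynomial $P$ is left unspecified. Later exact algorithms in the oracle model include those of Jiang [13] and of Dadush, Végh and Zambelli [7]. They assume that the solution set is a rational polyhedron, and they aim at few oracle calls or at dual certificates rather than at a short answer.

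Integer feasibility with a separation oracle is polynomial in fixed dimension [10, 16]. For compact convex sets the dependence on the dimension is now $2^{O(n)}$ deterministically [19]. The number of queries in such problems is governed by centerpoints and Helly numbers [4, 8]. For integer points the Helly number is $2^n$, which is a constant in fixed dimension. We show that its analogue for short rational points is unbounded already in the plane.

Minimizing the number of nonzero entries in a solution of a linear system is hard to approximate [2]. This suggests a conditional obstacle to a constant $P(n)$ when $n$ grows. It says nothing in fixed dimension, where supports can be enumerated. We know of no earlier unconditional lower bound on $P(n)$.

Our tools are classical:

- The matrix of section 4 is a bordered Löwner matrix [17]. Playing the size of a determinant against its denominator is the method of Bombieri and Pila [5]. The faces of cyclic polytopes go back to Gale [9].
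- Lemma 6 is a sampling argument in the style of Clarkson and Shor [6].
- Section 7 combines Lenstra's dichotomy [16] with shallow cuts [10], and with Jain's idea that the ellipsoid only has to contain the short points.
- Section 9 combines duality with nets, as Alon and Kleitman do [1].

## 3. Model

Logarithms are to base 2. As in [10], an integer $m$ has length $\langle m\rangle=1+\lceil\log(|m|+1)\rceil$. For $m\ne0$,
$$1+\log|m|<\langle m\rangle\le2+\log|m| .$$
A fraction $a/b$ in lowest terms has length $\langle a\rangle+\langle b\rangle$. The length $\langle x\rangle$ of a rational point is the sum of the lengths of its coordinates. This is the encoding in Jain's question.

A *strong separation oracle* for a convex set $K\subseteq\mathbb R^n$ receives a rational point $y$. It either confirms that $y\in K$ or returns a rational vector $c$ with $c\cdot x<c\cdot y$ for all $x\in K$. As usual, the answers are assumed to have polynomially bounded length. The set $K$ need not be closed, bounded or full dimensional.

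An algorithm is given $n$, $\phi$ and the oracle. It *reaches length* $L\ge0$ if, whenever $K$ contains a point of length at most $\phi$, it outputs a point of $K$ of length at most $L$ with probability at least $2/3$. Our lower bounds hold for this notion.

Our algorithms are deterministic and need no guarantee on $K$. They either output such a point or correctly report that $K$ has no point of length at most $\phi$.

Throughout, $k=\lfloor n/2\rfloor$ and $\rho=\rho_n=2k+1$.

## 4. A Curve of Short Points

Let $n\ge2$, and fix integers $M\ge n$ and $N>M+n$. Put $T=\{N+1,\dots,N+M\}$, and for $t\in T$ define
$$x(t)=\Big(\frac1{t+1},\frac1{t+2},\dots,\frac1{t+2k}\Big)\in\mathbb Q^{2k}.$$
All these denominators lie strictly between $N$ and $2N$. So $x(t)$ has length about $2k\log N$. The first lemma says that mixing more than $k$ of these points costs a factor $\rho$, however the weights are chosen.

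**Lemma 1** *Let $y\in\mathbb Q^{2k}$ be a convex combination of the points $x(t)$, $t\in T$, with at least $k+1$ positive weights. The weights may be irrational. Then*
$$\langle y\rangle\ \ge\ \rho\cdot2k\log N-\tfrac52\,n^2\log M .$$

**Proof.** Write $y=\sum_t\mu_tx(t)$ and $y_i=a_i/b_i$ in lowest terms. Put $f_0=g_0=1$, and for $1\le r\le k$ put
$$f_r(t)=\frac1{t+r},\qquad g_r(t)=\frac1{t+k+r}.$$
Let $G$ be the $(k+1)\times(k+1)$ matrix with entries $G_{rs}=\sum_t\mu_tf_r(t)g_s(t)$. We estimate its determinant in two ways.

By partial fractions, for $r,s\ge1$,
$$G_{00}=1,\qquad G_{r0}=y_r,\qquad G_{0s}=y_{k+s},\qquad G_{rs}=\frac{y_r-y_{k+s}}{k+s-r}.$$
The variable $y_r$ occurs only in row $r$, and $y_{k+s}$ occurs only in column $s$. So $\det G$ is a polynomial of degree at most one in each $y_i$. Its coefficients become integers when each of the rows $1,\dots,k$ is multiplied by $(2k)!$. Therefore
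$$((2k)!)^k\;b_1\cdots b_{2k}\;\det G\ \in\ \mathbb Z. \tag{1}$$

On the other hand, the Cauchy-Binet formula gives
$$\det G=\sum_{t_0<\dots<t_k}\mu_{t_0}\cdots\mu_{t_k}\,\det[f_r(t_j)]\,\det[g_s(t_j)].$$
Cauchy's determinant formula, with one parameter sent to infinity, gives
$$\det[f_r(t_j)]=\frac{\kappa\prod_{j<l}(t_l-t_j)}{\prod_{j=0}^k\prod_{r=1}^k(t_j+r)},\qquad |\kappa|=\prod_{1\le r<r'\le k}(r'-r),$$
where $\kappa$ does not depend on the $t_j$. Since $g_s(t)=f_s(t+k)$, the second determinant has the same numerator. Hence
$$\det G=\sum_{t_0<\dots<t_k}\mu_{t_0}\cdots\mu_{t_k}\,\frac{\kappa^2\prod_{j<l}(t_l-t_j)^2}{\prod_{j=0}^k\prod_{i=1}^{2k}(t_j+i)} .$$
Every term is non-negative, and at least one is positive. The products of weights add up to at most 1, and $\kappa^2\le n^{k^2}$. So
$$0<\det G\le n^{k^2}M^{k(k+1)}N^{-2k(k+1)}. \tag{2}$$

The integer in (1) is thus at least 1. Using $((2k)!)^k\le n^{2k^2}$, we get
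$$\sum_i\log b_i\ \ge\ 2k(k+1)\log N-k(k+1)\log M-3k^2\log n .$$
Each $y_i$ exceeds $1/(2N)$, so $a_i>b_i/(2N)$ and $\langle y_i\rangle\ge2\log b_i-\log N$. Adding over $i$,
$$\langle y\rangle\ \ge\ 2k(2k+1)\log N-2k(k+1)\log M-6k^2\log n .$$
The lemma follows from $2k(k+1)\le n^2$, $6k^2\le\frac32n^2$ and $n\le M$. Q.E.D.

Let $C$ be the convex hull of the points $x(t)$, $t\in T$. Let $\bar x$ be the average of the first $k+1$ of them, and put
$$\eta=\frac1{(2k+1)(2M)^{2k}} .$$
The second lemma says that an inequality valid for $C$ is nearly tight at only a few vertices.

**Lemma 2** *If an affine function $g$ is non-negative on $C$, then $g(x(t))<\eta\,g(\bar x)$ for at most $2k$ values $t\in T$.*

**Proof.** Write $g(x(t))=p(t)/w(t)$, where $w(t)=\prod_{i=1}^{2k}(t+i)$ and $p$ is a polynomial of degree at most $2k$. On $T$ we have $N^{2k}\le w\le(2N)^{2k}$.

Suppose the inequality holds at $2k+1$ points of $T$. At these points $0\le p<\eta\,g(\bar x)(2N)^{2k}$. The Lagrange basis polynomials for these points are at most $M^{2k}$ in absolute value on $T$. So for every $t\in T$,
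$$g(x(t))<(2k+1)\,M^{2k}\,2^{2k}\,\eta\,g(\bar x)=g(\bar x).$$
This is impossible, because $g(\bar x)$ is an average of such values. Q.E.D.

## 5. Lower Bound

We shrink $C$ toward $\bar x$ and then restore one vertex:
$$K_0=(1-\eta)\,C+\eta\,\bar x,\qquad K_t=\operatorname{conv}\big(K_0\cup\{x(t)\}\big)\quad(t\in T).$$
If $n$ is odd, we place these polytopes in the hyperplane $x_n=0$ of $\mathbb R^n$.

**Theorem 3** *Let $M\ge n\ge2$ and $\phi\ge9n\log M$. For a suitable $N$, the polytopes $K_0$ and $K_t$ have strong separation oracles with the following properties.*

1. *Each $K_t$, $t\in T$, contains a point of length at most $\phi$.*
2. *Every rational point of $K_0$ has length at least $\rho\phi-10n^2\log M$.*
3. *For every query $y$ there is a set $R(y)\subseteq T$ of at most $n$ elements such that the oracles of $K_0$ and $K_t$ give the same answer whenever $t\notin R(y)$.*

*The oracles and the set $R(y)$ can be computed in time polynomial in $n$, $\phi$ and $\langle y\rangle$.*

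**Proof.** Let $b=\lfloor(\phi-4n)/(2k)\rfloor$ and $N=2^b$. Then $b\ge9\log M-5\ge4\log M$, so $N>M+n$.

A coordinate of $x(t)$ has length at most $b+4$, and a zero coordinate has length 3. So $x(t)$ has length at most $2kb+4n\le\phi$. This is property 1.

Every point of $K_0$ is a convex combination that puts positive weight on the $k+1$ points defining $\bar x$. So lemma 1 applies to it. Property 2 follows from $2kb\ge\phi-5n$ and $5n\rho\le\frac{15}2n^2$.

We now describe the oracles. If $n$ is odd and $y_n\ne0$, they all answer with the same vector $\pm e_n$, and $R(y)$ is empty. Otherwise we work in $\mathbb R^{2k}$ and put $y'=(y-\eta\bar x)/(1-\eta)$. If $y'\in C$, then $y\in K_0$, all oracles confirm this, and again $R(y)$ is empty.

If $y'\notin C$, choose an affine $g$ with $g\ge0$ on $C$ and $g(y')<0$, by a rule that depends only on $y$. Then $g(y)<\eta\,g(\bar x)$, while $g\ge\eta\,g(\bar x)$ on $K_0$. Let
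$$R(y)=\{t\in T:\ g(x(t))<\eta\,g(\bar x)\}.$$
By lemma 2 this set has at most $n$ elements. The inequality $g\ge\eta\,g(\bar x)$ separates $y$ from $K_0$ and from every $K_t$ with $t\notin R(y)$, and these oracles return it. For $t\in R(y)$, the oracle of $K_t$ gives any correct answer. This is property 3.

It remains to bound the running time. Optimizing a linear function over $C$ means optimizing a univariate rational function of degree at most $2k$ over the integers of an interval. This takes polynomial time by real root isolation, and so does listing $R(y)$. Linear optimization over $K_0$ and $K_t$ follows at once. All vertices have polynomial length. For such polytopes, polynomial time optimization gives polynomial time strong separation [10, Theorem 6.4.9]. Q.E.D.

**Theorem 4** *Let $n\ge2$. If a randomized algorithm makes at most $q$ queries and reaches length $L$, then*
$$L\ \ge\ \rho_n\phi-14\,n^2\log\big(2n(q+1)\big).$$

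**Proof.** Put $M=2n(q+1)$. If $\phi<9n\log M$, the right side is negative and there is nothing to prove. Otherwise take the polytopes of theorem 3, and suppose that $L$ violates the bound. Then $K_0$ has no point of length at most $L$.

Fix the random bits, and run the algorithm with the oracle of $K_0$ for at most $q$ queries. If it produces an output, treat the output as one more query. The sets $R(y)$ of these queries cover at most $n(q+1)=M/2$ values of $t$.

For every other $t$, the run with the oracle of $K_t$ is identical, and the output lies in $K_t$ only if it lies in $K_0$. So the algorithm fails on that $K_t$. Averaging over the random bits, there is a $t$ for which it succeeds with probability at most $1/2$. By property 1, this is a contradiction. Q.E.D.

**Corollary 5** *For $n\ge2$ and $\epsilon>0$, reaching length $(\rho_n-\epsilon)\phi$ takes at least $2^{\epsilon\phi/(14n^2)}/(2n)-1$ queries. Every oracle-polynomial time algorithm that reaches length $P(n)\phi$ has $P(n)\ge\rho_n\ge n$.*

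## 6. Matching Upper Bound on Queries

In this section $n$ and $\epsilon>0$ are fixed, and only queries are counted. We will maintain the set of short points that have not yet been cut off. We need a query that lies deep inside this set and is itself not too long. Centerpoints are deep, but they can be long. We first show that $k+1$ points of the set are enough to build a deep point.

Put
$$\delta=\frac1{(n+1)(n+2)2^{n+2}} .$$

**Lemma 6** *Let $\mu$ be a probability distribution with finite support $X\subset\mathbb R^n$. There is a convex combination $y^*$ of at most $k+1$ points of $X$ such that every closed halfspace containing $y^*$ has mass at least $\delta$.*

**Proof.** Call a nonempty set $A\subseteq X$ *exposed* if there is $R(A)\subseteq X$ of mass less than $(n+1)\delta$ such that $\operatorname{conv}A$ is disjoint from $\operatorname{conv}(X\setminus R(A))$. We claim that some set of at most $k+1$ points is not exposed.

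Suppose all of them are exposed, and fix $R(A)$ for each. Draw $x_1,\dots,x_{n+2}$ independently from $\mu$. By Radon's theorem, the indices split into two nonempty sets $I$ and $J$ whose points have intersecting convex hulls. We may assume $|I|\le\lfloor(n+2)/2\rfloor=k+1$. Then $x_j\in R(\{x_i:i\in I\})$ for some $j\in J$.

For a fixed $I$ and a fixed $j\notin I$, this event has probability less than $(n+1)\delta$, by independence. There are fewer than $(n+2)2^{n+2}$ such pairs. So an event that always happens has probability less than 1. This proves the claim.

Let $A$ be a set of at most $k+1$ points that is not exposed. Consider the finite family consisting of $\operatorname{conv}A$ and all sets $\operatorname{conv}(X\setminus R)$ with $\mu(R)<\delta$. A union of $n+1$ such sets $R$ has mass less than $(n+1)\delta$. Since $A$ is not exposed, any $n+1$ members of the family intersect. By Helly's theorem, all members share a point $y^*$.

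Let $R$ be the part of $X$ in a closed halfspace containing $y^*$. Then $y^*\notin\operatorname{conv}(X\setminus R)$, so $\mu(R)\ge\delta$. Q.E.D.

The weights of this combination may need many bits. To round them, we first pass to a part of the distribution that is not concentrated near any hyperplane.

**Lemma 7** *There is $\gamma=\gamma(n,\epsilon)>0$ with the following property, for every $\phi$. For every probability distribution $\mu$ on the points of $\mathbb Q^n$ of length at most $\phi$, there is a point $y$ with*
$$\langle y\rangle\le(\rho+\epsilon)\phi+O(n^2)$$
*such that every closed halfspace containing $y$ has mass at least $\gamma$. The constant in $O(n^2)$ is absolute.*

**Proof.** Put
$$s=\Big\lceil\frac{\epsilon\phi}{2n(\rho+1)}\Big\rceil,\qquad\theta=\frac{2^{-s}}{2n}.$$
We will condition $\mu$ a bounded number of times, each time on an event whose probability is bounded below. All these bounds depend only on $n$ and $\epsilon$. So it suffices to find a halfspace bound of $\delta/2$ for the final distribution.

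*Equalizing the lengths.* For each point, round the lengths of its $n$ numerators and $n$ denominators up to multiples of $s$. There are at most $(\phi/s+1)^{2n}$ outcomes, which is a bounded number. Condition on the most likely one. We obtain numbers $A_i,B_i$ such that every remaining point $(a_i/b_i)_i$ satisfies
$$|a_i|<2^{A_i},\qquad b_i<2^{B_i},\qquad\text{where}\quad\sum_i(A_i+B_i)\le\phi+2ns. \tag{3}$$

*Spreading.* Let $X$ be the current support. For an affine function $g$, let $\omega(g)=\max_Xg-\min_Xg$. Suppose that some $g$ with $\omega(g)>0$ puts mass at least $\delta/2$ on the slab $\{|g|\le\theta\,\omega(g)\}$. Then condition on that slab, and repeat.

We bound the number of repetitions. Let $d\ge1$ be the dimension of the affine hull of $X$. Measure volume in this hull by projecting it bijectively onto $d$ coordinates. The volume of $\operatorname{conv}X$ is at most $2^{d\phi}$. It is at least $2^{-(d+1)\phi}/d!$, because $X$ contains the vertices of a $d$-simplex and each vertex has a common denominator at most $2^\phi$.

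A $d$-dimensional convex body of width $w$ in some direction, having a cross section of area $a$ orthogonal to that direction, has volume at least $aw/d$. So the slab contains at most a fraction $2\theta d\le2^{-s}$ of the volume of $\operatorname{conv}X$. Hence at most $((2n+1)\phi+\log n!)/s$ consecutive steps keep the dimension unchanged. This number is bounded, and the dimension drops at most $n$ times.

When the process stops, the distribution satisfies
$$\mu\{|g|\le\theta\,\omega(g)\}<\delta/2\qquad\text{whenever }\omega(g)>0. \tag{4}$$

*Rounding.* Take $y^*=\sum_{j=0}^k\lambda_jx_j$ from lemma 6, repeating points if necessary. Let $D=(k+1)/\theta$, which is an integer. Round each $\lambda_j$ up or down to a multiple of $1/D$, keeping the sum equal to 1. Let $y$ be the resulting point. For every affine $g$,
$$|g(y)-g(y^*)|\le(k+1)\,\omega(g)/D=\theta\,\omega(g).$$

Let $\{g\ge0\}$ be a halfspace containing $y$. If $\omega(g)=0$, it contains all of $X$. Otherwise $g(y^*)\ge-\theta\,\omega(g)$, so by lemma 6 the set $\{g\ge-\theta\,\omega(g)\}$ has mass at least $\delta$. By (4), the set $\{g\ge0\}$ has mass at least $\delta/2$.

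Finally we bound the length of $y$. By (3), $y_i$ can be written with denominator at most $D\,2^{(k+1)B_i}$ and numerator at most $D\,2^{A_i+kB_i}$ in absolute value. So
$$\langle y\rangle\le\sum_i\big(A_i+\rho B_i+2\log D+4\big)\le\rho\phi+2n(\rho+1)s+O(n\log(2n)).$$
By the choice of $s$, this is at most $(\rho+\epsilon)\phi+O(n^2)$. Q.E.D.

**Theorem 8** *For fixed $n$ and $\epsilon>0$, a deterministic algorithm with unlimited computation reaches length $(\rho_n+\epsilon)\phi+O(n^2)$ using $O(\phi)$ queries.*

**Proof.** Start with the set $S$ of all points of length at most $\phi$. It has at most $2^{2n\phi}$ elements. Query the point $y$ that lemma 7 gives for the uniform distribution on $S$. It can be found by exhaustive search.

If $y\in K$, output it. Otherwise the oracle returns $c$, and the halfspace $\{x:c\cdot x\ge c\cdot y\}$ misses $K$. Delete its points from $S$. They form at least a fraction $\gamma$ of $S$. After $O(n\phi/\gamma)$ queries $S$ is empty, and then $K$ has no point of length at most $\phi$. Q.E.D.

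Together with corollary 5, this shows that $\rho_n$ is the exact threshold for queries in every fixed dimension $n\ge2$.

## 7. Polynomial Time Algorithm

We now write a rational point as $(z_1,\dots,z_n)/z_0$, with $z\in\mathbb Z^{n+1}$ and $z_0\ge1$. We use two known tools.

*Basis reduction* [15, 3]. Given a lattice of rank $r$ and a rational inner product, one can compute in polynomial time a reduced basis $v_1,\dots,v_r$. Its Gram-Schmidt vectors satisfy $\|v_i^*\|^2\le2\|v_{i+1}^*\|^2$. Every lattice vector shorter than $\|v_r^*\|$ lies in the lattice generated by $v_1,\dots,v_{r-1}$. Every $v_i$ has norm at most $2^{r/2}\|v_r^*\|$. For any rational point in the span, one can find in polynomial time a lattice point within distance $2^{r/2-1}\|v_r^*\|$.

*Shallow cuts* [10, Section 3.3]. Let $Q\subseteq\mathbb R^r$, $r\ge2$, be a closed convex set inside a given ball. The method produces a sequence of ellipsoids containing $Q$. For each one we must supply a halfspace that contains $Q$ and whose boundary meets the concentric ellipsoid scaled by $1/(r+1)$. The volume then falls below any given $v>0$, in time polynomial in $r$ and in the lengths of $v$ and of the radius of the ball.

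Put $\lambda=(n+2)2^{\lceil(n+1)/2\rceil}$. Given positive integers $H_0,\dots,H_n$, call $z\in\mathbb Z^{n+1}$ a *target* if $z_0\ge1$, $|z_i|\le H_i$ for all $i$, and $(z_1,\dots,z_n)/z_0\in K$.

**Theorem 9** *There is a deterministic oracle-polynomial time algorithm that either correctly reports that there is no target, or finds $z\in\mathbb Z^{n+1}$ with $z_0\ge1$, $|z_i|\le\lambda H_i$ for all $i$, and $(z_1,\dots,z_n)/z_0\in K$.*

**Proof.** We maintain an integer matrix $W$ with $r$ independent columns that generate a lattice containing every target. Initially $W$ is the identity and $r=n+1$. Each phase either finishes or decreases $r$.

A phase begins by reducing the columns of $W$ in the Euclidean norm. Every target has norm at most $H=\sum_iH_i$. So we drop the last column for as long as its Gram-Schmidt vector is longer than $H$. The remaining columns have norm at most $2^{r/2}H$. In particular, the size of the numbers does not accumulate from phase to phase.

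If $r=0$, there is no target. If $r=1$, a target exists only if the remaining column or its negative is one, and one query decides this. So let $r\ge2$, and put
$$Q=\operatorname{conv}\big(\{0\}\cup\{u\in\mathbb Z^r:\ Wu\text{ is a target}\}\big).$$
By Cramer's rule, $Q$ lies in a ball whose radius has polynomial length. We run the shallow cut method on $Q$. Write the current ellipsoid as $E=\{u:\|u-a\|\le1\}$ in its own norm, and compute a reduced basis $v_1,\dots,v_r$ of $\mathbb Z^r$ in this norm. There are two cases.

Suppose first that $\|v_r^*\|>2$. Since $0\in E$, every point of $E$ has norm at most 2. So every target lies in the lattice generated by $Wv_1,\dots,Wv_{r-1}$. We take these as the new columns and end the phase.

Suppose next that $\|v_r^*\|\le2$. Find $u\in\mathbb Z^r$ with $\|u-\lambda a\|\le2^{r/2}$. Then $\|u/\lambda-a\|\le1/(r+1)$. Put $z=Wu$, and define a linear function $g$ on $\mathbb R^{n+1}$ by the first rule that applies:

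- If $|z_i|>\lambda H_i$ for some $i$, let $g(\zeta)=\operatorname{sign}(z_i)\,\zeta_i$.
- If $z_0\le0$, let $g(\zeta)=-\zeta_0$.
- Otherwise query $y=(z_1,\dots,z_n)/z_0$. If $y\in K$, output $z$ and stop. If the oracle returns $c$, let $g(\zeta)=\sum_{i\ge1}c_i\zeta_i-(c\cdot y)\zeta_0$.

In each case $g(0)\le g(z/\lambda)$, and $g(\zeta)<g(z/\lambda)$ for every target $\zeta$. If $g$ vanishes on the columns of $W$, the strict inequality shows that there is no target. Otherwise $\{u':g(Wu')\le g(z/\lambda)\}$ is a halfspace that contains $Q$ and has $u/\lambda$ on its boundary. This is a valid shallow cut.

In the second case $\prod_i\|v_i^*\|\le2^{r^2}$. This product equals the volume of the Euclidean unit ball divided by the volume of $E$. So the second case occurs only while $E$ has volume at least $r^{-r}2^{-r^2}$, and the phase ends in polynomial time. There are at most $n+1$ phases. Q.E.D.

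The *height* of a rational point is $\max_i|z_i|$, where $z$ is its representation by coprime integers as above.

**Corollary 10**

1. *If $K$ contains a point of height at most $H$, a point of $K$ of height at most $\lambda H=2^{O(n)}H$ can be found in oracle-polynomial time.*
2. *Length $2n\phi+O(n^2)$ can be reached in oracle-polynomial time.*
3. *For fixed $n$, length $(2n-1)\phi+O(n^2)$ can be reached in oracle-polynomial time.*

**Proof.** Part 1 is theorem 9 with every $H_i$ equal to $H$.

For part 2, a point $(a_i/b_i)_i$ is represented by $z_0=\prod_jb_j$ and $z_i=a_i\prod_{j\ne i}b_j$. If its length is at most $\phi$, its height is therefore at most $2^\phi$. Part 1 gives a point whose $2n$ numerators and denominators each have length at most $\phi+O(n)$.

For part 3, try all values $\alpha_i=\langle a_i\rangle$ and $\beta_i=\langle b_i\rangle$ with total at most $\phi$. There are at most $\phi^{2n}$ choices. With $\beta=\sum_i\beta_i$, apply theorem 9 to $H_0=2^\beta$ and $H_i=2^{\alpha_i+\beta-\beta_i}$. The correct choice has a target. Any point found has length at most
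$$\sum_i(\alpha_i+2\beta-\beta_i)+O(n^2)\le(2n-1)\phi+O(n^2).$$
Q.E.D.

Every point has length at least $3n$, so part 2 gives $P(n)=O(n)$. With corollary 5, the best factor in Jain's theorem is $\Theta(n)$. In the plane, part 3 meets the lower bound $\rho_2=3$.

## 8. Explicitly Given Sets

The oracles of section 5 are efficient. So the lower bound survives, under a complexity assumption, when the algorithm may read them.

**Theorem 11** *Fix $n\ge2$ and $0<\epsilon\le1$. Suppose an algorithm is given the text of a polynomial time program implementing the oracle, and reaches length $(\rho_n-\epsilon)\phi$ in polynomial time. Then NP = RP.*

**Proof.** Let $\psi$ be a Boolean formula on $v\ge\log n$ variables with at most one satisfying assignment. Apply theorem 3 with $M=2^v$ and $\phi=\lceil15n^2v/\epsilon\rceil$, and identify $T$ with the set of assignments.

Consider the following program. On a query $y$, it evaluates $\psi$ on the elements of $R(y)$. If some $t\in R(y)$ satisfies $\psi$, it answers as the oracle of $K_t$. Otherwise it answers as the oracle of $K_0$. By property 3, this is an oracle for $K_t$ if $t$ satisfies $\psi$, and an oracle for $K_0$ if $\psi$ is unsatisfiable.

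Run the algorithm for its allotted time. Accept if its output has length at most $(\rho-\epsilon)\phi$ and is confirmed by the program. By property 1 we accept a satisfiable $\psi$ with probability at least $2/3$. By property 2 we never accept an unsatisfiable one. Valiant and Vazirani [18] showed that such a test implies NP = RP. Q.E.D.

For the factor 1, hardness holds for a segment. Here the difficulty lies in deciding which coordinate receives each prime of the denominator.

**Theorem 12** *Given a segment in the plane with rational endpoints, and $\phi$ in unary, it is NP-complete to decide whether the segment contains a point of length at most $\phi$.*

**Proof.** The problem is clearly in NP. We reduce from Subset Sum [14], with positive integers $w_1,\dots,w_m$ of total $U$ and a goal $1\le V\le U$.

Put $\sigma=1/(64U)$. Let $p_i$ be the $i$-th prime, and let $q_i$ be the least power of $p_i$ that is at least $4m/\sigma$. One of any two consecutive integers is prime to $p_i$. So we can choose a fraction $r_i$, with denominator exactly $q_i$, such that $|r_i-\sigma w_i|\le\sigma/(4m)$.

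For a set $A$ of indices, write $r(A)$ and $w(A)$ for the corresponding sums, and $\bar A$ for the complement. Then $|r(A)-\sigma w(A)|\le\sigma/4$. Let $q=\prod_iq_i$ and $\phi=\lfloor2\log q\rfloor+10$. The segment is
$$y_1+y_2=2+\sum_ir_i,\qquad|y_1-1-\sigma V|\le\sigma/4 .$$
Both coordinates lie in $[\frac12,2]$ on this segment. So a point of it with denominators $b_1,b_2$ satisfies
$$2\log(b_1b_2)+2<\langle y\rangle\le2\log(b_1b_2)+10. \tag{5}$$

If $w(A)=V$, the point $(1+r(A),\,1+r(\bar A))$ lies on the segment and has $b_1b_2=q$. By (5), its length is at most $\phi$.

Conversely, let $y$ be a point of the segment of length at most $\phi$. By (5), $b_1b_2<16q$. The sum $y_1+y_2$ has denominator $q$, so $q$ divides $\operatorname{lcm}(b_1,b_2)$. Hence $\gcd(b_1,b_2)<16$.

Let $A$ be the set of those $i$ for which $p_i$ divides $b_1$ at least as often as it divides $b_2$. Put
$$\xi=y_1-1-r(A)=1+r(\bar A)-y_2 .$$
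For $i\in A$, the second expression shows that $p_i$ occurs in the denominator of $\xi$ as often as in $b_2$. For $i\notin A$, the first shows that it occurs as often as in $b_1$. Every other prime occurs equally often in all three denominators. So $\xi$ has denominator $\gcd(b_1,b_2)<16$.

But $|\xi|\le\sigma(U+\frac12)<\frac1{16}$, so $\xi=0$. Then $|w(A)-V|\le\frac12$, and $A$ solves the instance. Q.E.D.

## 9. A Helly Theorem for Short Points

The threshold has a geometric form in which no algorithm appears.

**Theorem 13** *For every $n$ and $\epsilon>0$ there is a number $h$ such that the following holds for all $\phi$. Let $\mathcal F$ be a finite family of convex sets in $\mathbb R^n$. If every subfamily of at most $h$ members has a common point of length at most $\phi$, then $\mathcal F$ has a common point of length at most $(\rho_n+\epsilon)\phi+O(n^2)$. For $n\ge2$, no such $h$ exists if $\rho_n+\epsilon$ is replaced by $\rho_n-\epsilon$.*

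**Proof.** Let $S$ be the finite set of points of length at most $\phi$. Suppose that $\mathcal F$ has no common point within the length bound of lemma 7. Call a closed halfspace *forbidden* if it is disjoint from $F\cap S$ for some $F\in\mathcal F$.

Take any distribution on $S$. The point $y$ of lemma 7 lies outside some $F\in\mathcal F$, and hence outside $\operatorname{conv}(F\cap S)$. So some forbidden halfspace contains $y$, and it has mass at least $\gamma$.

Halfspaces cut out only finitely many subsets of $S$, so the minimax theorem applies. It gives a finitely supported distribution on forbidden halfspaces under which every point of $S$ is covered with probability at least $\gamma$.

The halfspaces that contain a given point form a homogeneous halfspace in the $(n+1)$-dimensional space of coefficients. So these ranges have VC dimension at most $n+1$. By the net theorem of Haussler and Welzl [11], some $h$ forbidden halfspaces cover $S$, where $h$ depends only on $n$ and $\gamma$. The corresponding members of $\mathcal F$ have no common point in $S$. This proves the first statement.

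For the second, fix $h\ge1$ and use the construction of theorem 3 with $M=nh+1$. Describe $C$ by finitely many inequalities $g\ge0$. Let $\mathcal F$ consist of the sets $\{g\ge\eta\,g(\bar x)\}$, placed in the hyperplane $x_n=0$ if $n$ is odd.

By lemma 2, each member misses at most $n$ of the points $x(t)$. So any $h$ members share a point of length at most $\phi$. The intersection of all members is $K_0$, whose rational points have length at least $\rho_n\phi-10n^2\log M$. For large $\phi$ this exceeds $(\rho_n-\epsilon)\phi+O(n^2)$. Q.E.D.
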